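# PROTO-DIFFERENTIATION OF ALL ORDERS FOR PARTIAL SUBGRADIENT MAPPINGS AND VARIATIONAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar proved that the partial subgradient mapping of a fully amenable function with compatible parameterization is proto-differentiable. This describes the graph to first order. The graph can be singular, however, and first-order information does not tell whether a tangent vector begins an expansion of actual solutions, or whether solutions are Lipschitz stable.

This paper treats all orders. The function is the composition of a convex piecewise linear-quadratic function with a $\mathcal C^{2k}$ mapping, subject to an error bound that is uniform in the parameters. Its partial subgradient mapping is shown to be proto-differentiable to order $k$, with tangent jets given by an explicit finite system. The number $2k$ cannot be lowered. Every tangent jet of lower order extends to order $k$, and for analytic data it extends to a convergent power series lying in the graph. No rank condition, second-order condition or single-valuedness is assumed. For analytic variational conditions satisfying the error bound, the jets give an exact coderivative formula, as well as necessary and sufficient conditions for the Aubin property and for single-valued Lipschitz dependence.

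**Keywords.** Variational analysis, sensitivity analysis, proto-derivatives, amenable functions, higher-order tangent sets, analytic arcs, coderivatives, Aubin property.

2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 90C31, 32B20

## 1. Introduction

For a function $f$ of a decision vector $x\in\mathbb R^n$ and a parameter vector $p\in\mathbb R^d$, the partial subgradient mapping $\partial_xf$ assigns to $(x,p)$ the limiting subgradients of $f(\cdot,p)$ at $x$. Up to a change of coordinates, its graph is that of the solution mapping

$$\Gamma(v,p)=\{x\mid F(x,p)+\partial_xf(x,p)\ni v\} \tag{1.1}$$

of a variational condition. This model covers stationary points of nonlinear programs and variational inequalities over moving sets.

Rockafellar's proto-derivative [20] allows such mappings to be differentiated even when they are multivalued. Poliquin [16] proved that $\partial f$ is proto-differentiable when $f$ is fully amenable. Levy and Rockafellar [14] did the same for $\partial_xf$ under a compatible parameterization, and showed that the tangent vectors to its graph are the projections of those for $\partial f$. Later work has weakened the constraint qualification and considered nonpolyhedral constraints; see [1], [8], [15].

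Two basic questions lie beyond this first-order theory. The first is whether every tangent vector is the leading term of a power series of actual solutions. On a singular set that need not be so: the vector $(1,0)$ is tangent to the cusp $z_2^2=z_1^3$, but no second-order term can be added to it. The graph of $\partial_xf$ does become singular when active constraint gradients change rank. The second question is whether the derivatives of the data at one point can decide Lipschitz stability. Klatte and Kummer [12] showed that under the Mangasarian-Fromovitz condition no fixed number of derivatives suffices; see also [7].

We answer both questions for analytic data by carrying proto-differentiation to all orders. A *$k$-jet* at a point $\bar z$ of a set $S$ is a vector polynomial $\gamma(t)$ of degree at most $k$ with $\gamma(0)=\bar z$. It is *tangent* to $S$ if

$$t^{-k}\operatorname{dist}(\gamma(t),S)\to0\quad\text{as }t\searrow0,$$

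and *outer tangent* if this holds along some sequence $t_i\searrow0$. A multifunction is *proto-differentiable to order $k$* at a point of its graph if every outer tangent jet there of order at most $k$ is tangent. For $k=1$ this is the usual notion. We write $[a]_k$ for the Taylor polynomial of degree $k$ at $t=0$ of a function $a(t)$, and call it a *truncation* of $a$.

The following assumptions are in force unless we say otherwise. With $w=(x,p)$ and $\bar w=(\bar x,\bar p)$, let

$$f(w)=g(G(w)),\qquad C(p)=\{x\mid G(x,p)\in\operatorname{dom}g\}, \tag{1.2}$$

where $g$ is proper, convex and piecewise linear-quadratic (p.l.q.) on $\mathbb R^m$, $G$ is at least $\mathcal C^2$ near $\bar w$, and $\bar x\in C(\bar p)$. Suppose that for some $\kappa>0$,

$$\operatorname{dist}(x,C(p))\le\kappa\operatorname{dist}(G(x,p),\operatorname{dom}g)\quad\text{for all }(x,p)\text{ near }\bar w. \tag{1.3}$$

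This error bound, known as Robinson stability, is weaker than the constraint qualification of [14].

**Theorem 1.1.** *Assume (1.2) and (1.3), let $G$ be of class $\mathcal C^{2k}$ with $k\ge1$, and let $\bar v\in\partial_xf(\bar w)$. Then the following hold for jets at $(\bar w,\bar v)$.*

*(a) The mapping $\partial_xf$ is proto-differentiable to order $k$. A $k$-jet $(w,v)$ is tangent to its graph if and only if there are polynomials $\hat w$ and $y$ of degree at most $2k$ such that*

$$[\hat w]_k=w,\qquad[\nabla_xG(w)^*y]_k=v,\qquad y(t)\in\partial g\big([G(\hat w)]_{2k}(t)\big)\ \text{ for all small }t\ge0. \tag{1.4}$$

*(b) A $k$-jet $(w,v)$ is tangent to $\operatorname{gph}\partial_xf$ if and only if some $k$-jet $(w,v,q)$ is tangent to $\operatorname{gph}\partial f$.*

*(c) Every tangent jet to $\operatorname{gph}\partial_xf$ of order less than $k$ is the truncation of a tangent $k$-jet.*

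*(d) If $G$ is analytic, every tangent jet to $\operatorname{gph}\partial_xf$, of any order, is the truncation of a convergent power series $(w(t),v(t))$ that lies in the graph for all small $t\ge0$. Moreover $v(t)=\nabla_xG(w(t))^*y(t)$ for a convergent power series $y(t)\in\partial g(G(w(t)))$.*

The proof is in Section 4. For $k=1$, parts (a) and (b) contain the proto-differentiability theorem of [14]. Condition (1.4) asks that stationarity be matched to order $k$, but feasibility and complementarity to order $2k$. The doubling is unavoidable. For instance, second-order tangent sets to the graph can depend on *fourth* derivatives of $G$. The unknown coefficients of $\hat w$ nevertheless enter $[G(\hat w)]_{2k}$ affinely, since their products have order at least $2k+2$.

Parts (c) and (d) say that the behavior of the cusp never occurs, however degenerate the constraints are. This property fails for every finite sublinear $g$ that is not polyhedral, for a suitable linear $G$ (Proposition 4.6). We also show that each higher proto-derivative of $\partial f$ is again the subgradient mapping of a fully amenable function (Theorem 4.4).

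Section 5 applies these results to (1.1). For analytic data, $\Gamma$ has the Aubin property exactly when its proto-derivatives of all orders have nonempty values. It has a single-valued Lipschitz localization exactly when they all have single values. We also obtain its limiting coderivative, which Gfrerer and Outrata [9] computed for inequality systems under additional conditions of 2-regularity type.

The closest earlier results of higher order concern single-valued solutions. They include the piecewise smoothness proved by Ralph and Dempe [17] under constant rank, and the second-order directional derivatives studied by Khatana and Panda [11] for strongly stable programs.

Our method combines two known ideas. One is Jeroslow's asymptotic linear programming [10]. The other is a square-root estimate of Brøndsted-Rockafellar type [3]. Such estimates were used by Drusvyatskiy and Lewis [5] to compare a composite function with its linearization.

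## 2. Proto-Differentiation of Higher Order

Limits of sets are taken in the Painlevé-Kuratowski sense. For a $(k-1)$-jet $\gamma$, consider the sets

$$t^{-k}\big(S-\gamma(t)\big),\qquad t>0. \tag{2.1}$$

A vector $\zeta$ lies in their inner limit exactly when $\gamma+t^k\zeta$ is a tangent $k$-jet. It lies in their outer limit exactly when that jet is outer tangent.

Suppose $S=\operatorname{gph}\Gamma$, where $\Gamma$ is proto-differentiable to order $k$, and let $\gamma$ be a tangent $(k-1)$-jet. The sets (2.1) then converge. Their limit is the graph of a multifunction $\Gamma^{(k)}_\gamma$, the *proto-derivative of order $k$ along $\gamma$*. It relates the $k$th Taylor coefficient of the argument to that of the value. For $k=1$ the jet $\gamma$ is constant and we have the ordinary proto-derivative. For $k=2$ the graph is, up to a factor of 2, the second-order tangent set.

**Proposition 2.1.** *Let $\Phi$ be a $\mathcal C^k$ diffeomorphism near $\bar z\in S$. Then $\gamma\mapsto[\Phi(\gamma)]_k$ maps the tangent $k$-jets of $S$ at $\bar z$ bijectively onto those of $\Phi(S)$ at $\Phi(\bar z)$. The same is true of outer tangent jets, and the correspondence commutes with truncation.*

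**Proof.** We have $\Phi(\gamma(t))=[\Phi(\gamma)]_k(t)+o(t^k)$, and both $\Phi$ and $\Phi^{-1}$ are locally Lipschitz. □

An *analytic arc* is a vector power series in $t$ that converges near $0$. The next lemma is a version of the principle behind [10].

**Lemma 2.2.** *Let $P(t)=\{z\mid A(t)z\le b(t)\}$, where the entries of $A$ and $b$ are analytic at $t=0$.*

*(a) If $t_i\searrow0$, $z_i\in P(t_i)$ and $z_i\to\bar z$, there is an analytic arc with $z(0)=\bar z$ and $z(t)\in P(t)$ for all small $t>0$.*

*(b) As $t\searrow0$, the sets $P(t)$ converge to a polyhedral set, possibly empty.*

**Proof.** (a) Replace $z_i$ by the point of $P(t_i)$ nearest to $\bar z$. Then $z_i-\bar z$ is a combination of linearly independent active rows of $A(t_i)$. Along a subsequence these rows have a fixed index set $I$. Hence $z_i=z(t_i)$ for

$$z(t)=\bar z+A_I(t)^*\big(A_I(t)A_I(t)^*\big)^{-1}\big(b_I(t)-A_I(t)\bar z\big),$$

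with $z(t)=\bar z$ if $I$ is empty. This function is meromorphic at $0$ and tends to $\bar z$ along $t_i$, so it is analytic with $z(0)=\bar z$. Each component of $b(t)-A(t)z(t)$ is analytic and nonnegative at the points $t_i$. It is therefore nonnegative for all small $t>0$.

(b) By (a), the limit $P$ exists. Let $E(t)$ be the set of $(z,\lambda)$ with $A(t)z\le\lambda b(t)$, $0\le\lambda\le1$ and $|z|_\infty\le1$. These polytopes contain the origin and have a bounded number of vertices. Along some sequence $t_i\searrow0$ they therefore converge to a polytope $E$. Now $z\in P$ if and only if $\varepsilon(z,1)\in E$ for some $\varepsilon>0$. Thus $P$ is a section of the polyhedral cone generated by $E$. □

We shall also use standard facts about subanalytic sets [2], [4]. A bounded set defined from analytic equations and inequalities by Boolean operations and quantifiers over compact balls is subanalytic. By the *curve selection lemma*, any point in the closure of a subanalytic set is the initial point of an analytic arc lying in the set for all small $t>0$.

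## 3. Fully Amenable Functions and Error Bounds

A function is p.l.q. if its domain is a finite union of polyhedral sets on each of which it is a polynomial of degree at most two. By a theorem of Sun, a proper lsc convex function is p.l.q. if and only if the graph of its subgradient mapping is a finite union of polyhedral sets [21, 12.30]. We call these sets the *pieces* of the graph.

The function (1.2) is fully amenable in $x$ with compatible parameterization in $p$, in the sense of [14], when

$$y\in N_{\operatorname{dom}g}(G(\bar w)),\quad\nabla_xG(\bar w)^*y=0\quad\Longrightarrow\quad y=0. \tag{3.1}$$

This implies (1.3) by Robinson's stability theorem [18]. Condition (1.3) persists when $p$ is absorbed into $x$, so every result about $\partial_xf$ applies to $\partial f$ as well. We write $s=(v,q)$ for subgradients of $f$.

Suppose for a moment that $g$ is any finite convex function with a global Lipschitz constant $L$. Then (1.3) is trivial, and the chain rule [21, 10.6] gives

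$$\partial f(w)=\nabla G(w)^*\partial g(G(w)),\qquad\partial_xf(w)=\nabla_xG(w)^*\partial g(G(w)). \tag{3.2}$$

Both graphs are locally closed. Let $\rho>0$ bound the norm of $\nabla^2\langle y,G\rangle$ on a ball around $\bar w$, for all $|y|\le L$. On that ball, the subgradient inequality for $g$ yields

$$f(w')\ge f(w)+\langle s,w'-w\rangle-\tfrac\rho2|w'-w|^2\quad\text{for }s\in\partial f(w). \tag{3.3}$$

An exact penalty reduces the general case to this one. Put

$$g_R(u)=\inf_{u'}\{g(u')+R|u-u'|_1\},\qquad f_R=g_R\circ G.$$

For large $R$, the function $g_R$ is finite, convex and Lipschitz. It is also p.l.q., being conjugate to $g^*+\delta_{[-R,R]^m}$ [21, 11.14]. Clearly $g_R\le g$, and

$$\begin{aligned}y\in\partial g(u),\ |y|_\infty\le R\quad&\Longrightarrow\quad g_R(u)=g(u),\ y\in\partial g_R(u),\\ g_R(u)=g(u)\quad&\Longrightarrow\quad\partial g_R(u)\subset\partial g(u).\end{aligned} \tag{3.4}$$

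A convex p.l.q. function has subgradients throughout its domain [21, 10.21]. By Hoffman's bound, applied to each piece, they can be chosen bounded on bounded sets. Hence there is $R_0$ such that $g_R=g$ on $\operatorname{dom}g$ near $G(\bar w)$ for all $R\ge R_0$.

**Proposition 3.1.** *Let $r>0$. For every sufficiently large $R$ there is a neighborhood $W$ of $\bar w$ such that, for $w\in W$ and $|v|<r$,*

$$v\in\partial_xf(w)\iff v\in\partial_xf_R(w),\qquad(v,q)\in\partial f(w)\iff(v,q)\in\partial f_R(w).$$

*Whenever one of these relations holds, $g_R(G(w))=g(G(w))$.*

**Proof.** For $w=(x,p)$ near $\bar w$, let $e(w)=\operatorname{dist}(x,C(p))$. Let $\pi(w)=(\tilde x,p)$, where $\tilde x$ is a point of $C(p)$ nearest to $x$. The definition of $g_R$ gives

$$g_R\ge g_{R_0}+(R-R_0)\operatorname{dist}(\cdot,\operatorname{dom}g).$$

The function $f_{R_0}$ is locally Lipschitz and agrees with $f$ at $\pi(w)$. It follows from (1.3) that, for large $R$ and $w$ near $\bar w$,

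$$f_R(w)\ge f(\pi(w))+(r+1)e(w). \tag{3.5}$$

Suppose $v\in\partial_xf_R(w)$ and $|v|<r$. By (3.2), this includes the case $(v,q)\in\partial f_R(w)$. Inequality (3.3) for $f_R$ gives

$$f(\pi(w))=f_R(\pi(w))\ge f_R(w)-re(w)-\tfrac\rho2e(w)^2.$$

Together with (3.5), this forces $e(w)=0$ when $w$ is close enough to $\bar w$. Then $f_R\le f$ with equality at $w$. The subgradients of $f_R$ are proximal by (3.3), so they are subgradients of $f$. The same applies to partial subgradients.

Conversely, let $s=(v,q)$ be a proximal subgradient of $f$ at a point $w$ near $\bar w$, with $|v|<r$. By (1.3), $e(w')=O(|w'-w|)$ as $w'\to w$. Applying (3.5) at $w'$ and the subgradient inequality at $\pi(w')$, we get

$$f_R(w')\ge f(w)+\langle s,w'-w\rangle+(r+1-|v|)e(w')-O(|w'-w|^2).$$

Thus $s\in\partial f_R(w)$. The same argument works with $p$ held fixed. Limiting subgradients are then covered by the closedness of the graphs for $f_R$. □

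The next lemma turns an approximate multiplier relation into an exact one, at the cost of a square root.

**Lemma 3.2.** *Let $g$ be any convex function with Lipschitz constant $L$. Let $H$ be $\mathcal C^2$ on the closed ball of radius $\delta$ around $x$, with $\|\nabla^2\langle y,H\rangle\|\le\rho$ there for all $|y|\le L$. Suppose $y\in\partial g(u)$, and that $\varepsilon=|H(x)-u|$ satisfies $2L\varepsilon<\delta^2$. Then there exist $x'$ and $y'\in\partial g(H(x'))$ with*

$$|x'-x|\le\sqrt{2L\varepsilon},\qquad\nabla H(x')^*y'=\nabla H(x)^*y-(\rho+2)(x'-x).$$

**Proof.** Minimize over the ball the function

$$\psi(x')=g(H(x'))-\langle\nabla H(x)^*y,x'-x\rangle+\tfrac{\rho+2}2|x'-x|^2.$$

We have $\psi(x)\le g(u)+L\varepsilon$. On the other hand, the inequality $g(H(x'))\ge g(u)+\langle y,H(x')-u\rangle$ gives $\psi(x')\ge g(u)-L\varepsilon+|x'-x|^2$. A minimizer therefore has $|x'-x|^2\le2L\varepsilon$ and is interior to the ball. Its stationarity condition is the asserted equation. □

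For Lipschitz $g$, the choice $H=G(\cdot,p)$ gives a constant $c$ such that

$$\operatorname{dist}\big((w,\nabla_xG(w)^*y),\operatorname{gph}\partial_xf\big)\le c\,|G(w)-u|^{1/2} \tag{3.6}$$

whenever $y\in\partial g(u)$ and $(w,u)$ is near $(\bar w,G(\bar w))$.

## 4. Subgradient Jets

Let $G$ be $\mathcal C^{2k}$, and let $G_{2k}$ be its Taylor polynomial of degree $2k$ at $\bar w$. For a polynomial $w(t)$ with $w(0)=\bar w$, put

$$b(t)=G_{2k}(w(t)),\qquad A(t)=\nabla G_{2k}(w(t)),\qquad Q(\eta)=\tfrac12\nabla^2G(\bar w)(\eta,\eta).$$

Let $A_x(t)$ be the $x$-block of $A(t)$. As $t\searrow0$ with $\eta=O(t)$, Taylor's theorem gives

$$\begin{aligned}G(w(t)+\eta)&=b(t)+A(t)\eta+Q(\eta)+O(t|\eta|^2)+o(t^{2k}),\\ \nabla G(w(t)+\eta)&=A(t)+\nabla Q(\eta)+O(t|\eta|)+o(t^{2k-1}).\end{aligned} \tag{4.1}$$

**Proposition 4.1.** *Let $G$ be $\mathcal C^{2k}$. For a $k$-jet $(w,v)$ at $(\bar w,\bar v)\in\operatorname{gph}\partial_xf$, outer tangency, tangency and condition (1.4) are equivalent.*

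**Proof.** Suppose the jet is outer tangent. Then there are $t_i\searrow0$ and points of the graph

$$w^i=w(t_i)+t_i^k\zeta_i,\qquad v^i=v(t_i)+o(t_i^k),\qquad\zeta_i\to0.$$

By Proposition 3.1, (3.2) and (3.4), we have $v^i=\nabla_xG(w^i)^*y^i$ for a bounded sequence $y^i\in\partial g(G(w^i))$. Pass to a subsequence along which $y^i\to\bar y$ and the pairs $(G(w^i),y^i)$ lie in a single piece $\Pi$ of $\operatorname{gph}\partial g$. Consider the linear system

$$\big(b(t)+t^kA(t)\zeta+t^{2k}\omega,\ y\big)\in\Pi,\qquad A_x(t)^*y=v(t)+t^k\theta$$

in the unknowns $(\zeta,\omega,\theta,y)$. By (4.1), it has solutions for $t=t_i$ that converge to $(0,0,0,\bar y)$. Lemma 2.2 provides an analytic arc of solutions starting at that point. Along this arc, set

$$\hat w=w+t^k\zeta,\qquad u=b+t^kA\zeta+t^{2k}\omega.$$

Then $[\hat w]_k=w$. Also, (4.1) gives $[G(\hat w)]_{2k}=[u]_{2k}$ and $[\nabla_xG(w)^*y]_k=v$.

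Now truncate $\hat w$, $u$ and $y$ at degree $2k$. These three identities are unaffected. The pair $(u(t),y(t))$ stays in $\Pi$ for small $t\ge0$, because truncating the slack in any inequality defining $\Pi$ either annihilates it or preserves its leading term. This proves (1.4).

Next assume (1.4), and put $u=[G(\hat w)]_{2k}$. Take $r>|\bar v|$ and $R>|y(0)|_\infty$, with $R$ large enough for Proposition 3.1. Then $y(t)\in\partial g_R(u(t))$ and $G(\hat w(t))-u(t)=o(t^{2k})$. By (3.6), the point $(\hat w(t),\nabla_xG(\hat w(t))^*y(t))$ is within $o(t^k)$ of $\operatorname{gph}\partial_xf_R$, and hence of $\operatorname{gph}\partial_xf$. It is also within $o(t^k)$ of $(w(t),v(t))$. So the jet is tangent, and in particular outer tangent. □

The arc constructed in this proof may leave a residual of order $t^{2k+1}$, which (3.6) converts into a distance of order $t^{k+1/2}$. Extending a jet requires another half power of $t$. We gain it by applying Lemma 3.2 to the linearized problem before invoking Lemma 2.2.

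**Proposition 4.2.** *Let $G$ be $\mathcal C^{2k}$ and let $0\le j<k$. Every tangent $j$-jet $(w,s)$ to $\operatorname{gph}\partial f$ with $w(0)=\bar w$ satisfies*

$$\operatorname{dist}\big((w(t),s(t)),\operatorname{gph}\partial f\big)=O(t^{j+1}).$$

**Proof.** The case $j=0$ is trivial, so let $j\ge1$. By Proposition 3.1 we may assume that $g$ is Lipschitz. Tangency provides $\eta_t=o(t^j)$ and $y_t\in\partial g(u_t)$, where $u_t=G(w(t)+\eta_t)$, such that

$$\nabla G(w(t)+\eta_t)^*y_t=s(t)+o(t^j).$$

By (4.1), the affine mapping $H_t(\eta)=b(t)+A(t)\eta$ has $H_t(\eta_t)-u_t=o(t^{2j})$, and $A(t)^*y_t=s(t)+o(t^j)$. Lemma 3.2, applied to $H_t$, gives $\eta'_t$ and $y'_t$ with

$$\eta'_t=o(t^j),\qquad y'_t\in\partial g\big(b(t)+A(t)\eta'_t\big),\qquad A(t)^*y'_t=s(t)+o(t^j).$$

The vectors $y'_t$ are bounded. Hence, for some piece $\Pi$ and some $\bar y$, the linear system

$$\big(b(t)+t^jA(t)\zeta,\ y\big)\in\Pi,\qquad A(t)^*y=s(t)+t^j\theta$$

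has solutions $(\zeta,\theta,y)$ tending to $(0,0,\bar y)$ along a sequence $t_i\searrow0$. By Lemma 2.2 it has an analytic arc of solutions with $\zeta(0)=0$ and $\theta(0)=0$. Analyticity makes both $\zeta(t)$ and $\theta(t)$ of order $O(t)$.

Put $\hat w=w+t^j\zeta=w+O(t^{j+1})$. Since $2k\ge2j+2$, the estimates (4.1) show that

$$G(\hat w)=b+t^jA\zeta+O(t^{2j+2}),\qquad\nabla G(\hat w)^*y=s+O(t^{j+1}).$$

The conclusion follows from (3.6), with $p$ absorbed into $x$. □

For analytic data, this estimate excludes fractional powers. The device of cutting a Puiseux series at its first fractional exponent is familiar from the theory of arc-analytic mappings; compare [6].

**Proposition 4.3.** *If $G$ is analytic, every tangent $k$-jet $(w,s)$ to $\operatorname{gph}\partial f$ with $w(0)=\bar w$ is the truncation of an analytic arc lying in that graph for small $t\ge0$.*

**Proof.** We may assume that $k\ge1$ and that $g$ is Lipschitz. Put $\mu=\rho+2$. Adding two instances of (3.3) shows that points of the graph with $w',w''$ near $\bar w$ satisfy

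$$2|w'-w''|\le|(s'+\mu w')-(s''+\mu w'')|. \tag{4.2}$$

Take $\hat w$ and $y$ from Proposition 4.1 for $\partial f$, and define the analytic arc $z=\nabla G(\hat w)^*y+\mu\hat w$. For small $t>0$, Lemma 3.2 with $H=G$ gives $w^t=\hat w(t)+o(t^k)$ and $y^t$ such that

$$y^t\in\partial g(G(w^t)),\qquad\nabla G(w^t)^*y^t+\mu w^t=z(t). \tag{4.3}$$

By (4.2), these relations determine $w^t$ uniquely near $\bar w$.

The triples $(t,w^t,y^t)$ satisfying (4.3) with $t>0$ form a semianalytic set, whose closure contains some point $(0,\bar w,\bar y)$. Select an analytic arc in this set, and reparameterize it so that its first coordinate is a power of the parameter. By uniqueness, $w^t$ is a convergent series in $t^{1/N}$ for some integer $N\ge1$.

Suppose a noninteger exponent occurs in this series. Let $\alpha$ be the least one, and let $j=\lfloor\alpha\rfloor$. Then

$$w^t=w_0(t)+ct^\alpha+o(t^\alpha),\qquad c\ne0,$$

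where $w_0$ is a polynomial of degree at most $j$. The $j$-jet $(w_0,[z]_j-\mu w_0)$ is tangent to the graph, since it is within $O(t^\alpha)$ of $(w^t,z(t)-\mu w^t)$. Proposition 4.2 places points $(w',s')$ of the graph within $O(t^{j+1})$ of this jet. They satisfy $s'+\mu w'=z(t)+O(t^{j+1})$. By (4.2), then, $w^t=w_0(t)+O(t^{j+1})$, which contradicts $c\ne0$.

Thus $(w^t,z(t)-\mu w^t)$ is an analytic arc in the graph. It differs from $(w(t),s(t))$ by $o(t^k)$. □

**Proof of Theorem 1.1.** Part (a) is Proposition 4.1, applied at each order up to $k$.

For (b), suppose (1.4) holds and put $q=[\nabla_pG(w)^*y]_k$. The same $\hat w$ and $y$ verify (1.4) for $\partial f$ and the jet $(w,v,q)$, which is therefore tangent. For the converse, Proposition 3.1 and (3.2) show that $(v,q)\in\partial f(w)$ implies $v\in\partial_xf(w)$ for $(w,v)$ near $(\bar w,\bar v)$.

For (c), lift a tangent $j$-jet by (b) to a tangent jet $\gamma$ of $\operatorname{gph}\partial f$. By Proposition 4.2, the sets $t^{-j-1}(\operatorname{gph}\partial f-\gamma(t))$ all meet a fixed ball for small $t$. So $\gamma$ extends to an outer tangent $(j+1)$-jet, which is tangent by (a). Repeat until order $k$ is reached, and then project.

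For (d), lift the jet, apply Proposition 4.3, and project. Along the resulting arc, multipliers can be chosen bounded by Proposition 3.1. For a suitable piece $\Pi$, Lemma 2.2 then gives an analytic solution $y(t)$ of the system $(G(w(t)),y)\in\Pi$, $\nabla_xG(w(t))^*y=v(t)$. □

We next identify the proto-derivatives themselves. The following result extends to all orders the subgradient representation found by Poliquin [16].

**Theorem 4.4.** *Let $G$ be $\mathcal C^{2k}$, and let $\gamma=(w,s)$ be a tangent $(k-1)$-jet to $\operatorname{gph}\partial f$ with $w(0)=\bar w$. There is a proper convex p.l.q. function $h$ such that*

$$(\partial f)^{(k)}_\gamma=\partial\varphi_\gamma,\qquad\varphi_\gamma(\zeta)=h\big(\zeta,\tfrac12\nabla^2G(\bar w)(\zeta,\zeta)\big),$$

*and $\varphi_\gamma$ is fully amenable. Consequently,*

$$(\partial_xf)^{(k)}_{(w,v)}(\zeta)=\bigcup_q\operatorname{proj}_{\mathbb R^n}\partial\varphi_{(w,v,q)}(\zeta),$$

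*where $q$ ranges over the polynomials for which $(w,v,q)$ is a tangent $(k-1)$-jet to $\operatorname{gph}\partial f$.*

**Proof.** We may assume that $g$ is Lipschitz. Consider the convex functions

$$h_t(\zeta,\omega)=t^{-2k}g\big(b(t)+t^kA(t)\zeta+t^{2k}\omega\big)-t^{-k}\langle s(t),\zeta\rangle.$$

The graph of $\partial h_t$ consists of the points $(\zeta,\omega,\sigma,y)$ with

$$y\in\partial g\big(b(t)+t^kA(t)\zeta+t^{2k}\omega\big),\qquad A(t)^*y=s(t)+t^k\sigma.$$

By Lemma 2.2, applied to each piece, these graphs converge to a finite union $M$ of polyhedral sets. We claim that

$$(\partial f)^{(k)}_\gamma(\zeta)=\{\sigma+\nabla Q(\zeta)^*y\mid(\zeta,Q(\zeta),\sigma,y)\in M\}. \tag{4.4}$$

For "$\subset$", take points $(w(t)+t^k\zeta_t,s(t)+t^k\theta_t)$ of $\operatorname{gph}\partial f$ with $(\zeta_t,\theta_t)\to(\zeta,\theta)$. Along a sequence their multipliers converge to some $y$. By (4.1), the corresponding points of $\operatorname{gph}\partial h_t$ converge to $(\zeta,Q(\zeta),\theta-\nabla Q(\zeta)^*y,y)$.

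For "$\supset$", take points $(\zeta_t,\omega_t,\sigma_t,y_t)$ of $\operatorname{gph}\partial h_t$ converging to $(\zeta,Q(\zeta),\sigma,y)$. By (4.1), the point $w^t=w(t)+t^k\zeta_t$ satisfies

$$\begin{aligned}G(w^t)&=b(t)+t^kA(t)\zeta_t+t^{2k}\omega_t+o(t^{2k}),\\ \nabla G(w^t)^*y_t&=s(t)+t^k\big(\sigma+\nabla Q(\zeta)^*y\big)+o(t^k).\end{aligned}$$

Estimate (3.6) now gives the required tangency.

By Theorem 1.1(c) and (4.4), $M$ is nonempty. As a graphical limit of maximal monotone mappings, it is maximal monotone [21, 12.32]. It is also cyclically monotone, so $M=\operatorname{gph}\partial h$ for a proper lsc convex function $h$ [21, 12.25]. Sun's theorem shows that $h$ is p.l.q.

The $y$-components of $M$ are bounded, so $h$ is Lipschitz in $\omega$ and its domain has the form $Z\times\mathbb R^m$. The constraint qualification (3.1) therefore holds for the composition of $h$ with $\zeta\mapsto(\zeta,Q(\zeta))$. The chain rule identifies (4.4) with $\partial\varphi_\gamma(\zeta)$. The last formula follows from Theorem 1.1(b). □

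The remaining results of this section show how far the hypotheses are needed.

**Example 4.5.** On $\mathbb R\times\mathbb R$, let $g=|\cdot|$ and $G(x,p)=p^kx-p^{2k}\beta(p)$. Consider the $k$-jet $(x,p,v)=(\xi t^k,t,0)$. A point $(x',p',v')$ of $\operatorname{gph}\partial_xf$ within $o(t^k)$ of it has $|v'|<(p')^k$, and hence $x'=(p')^k\beta(p')$. Conversely, $(t^k\beta(t),t,0)$ lies in the graph.

For constant $\beta$, the jet is thus tangent exactly when $\xi=\beta$. Derivatives of order $2k$ really do enter. For $\beta(p)=\sin\log|p|$, the mapping $G$ has locally Lipschitz derivatives of order $2k-1$. The jet is then outer tangent for all $|\xi|\le1$, but it is never tangent.

**Proposition 4.6.** *Drop the assumption that $g$ is p.l.q.*

*(a) Let $g$ be a finite convex semialgebraic function, or the indicator of a closed convex semialgebraic set. If (1.3) holds and $G$ is $\mathcal C^{2k}$, then $\partial_xf$ is still proto-differentiable to order $k$ at every point $(\bar w,\bar v)$ of its graph.*

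*(b) Let $g$ be finite and sublinear but not polyhedral. Then, for some linear $G$ on $\mathbb R\times\mathbb R$, the graph of $\partial_xf$ has an outer tangent 1-jet that extends to no outer tangent 2-jet.*

**Proof.** (a) The proof of Proposition 3.1 applies unchanged, because $\operatorname{dom}g$ is closed and $g_{R_0}=g$ on it near $G(\bar w)$ for some $R_0$. We may thus assume that $g$ is Lipschitz and semialgebraic. Apply (3.6) to both $G$ and $G_{2k}$. It shows that the graphs of $\partial_x(g\circ G)$ and $\partial_x(g\circ G_{2k})$ lie within $o(t^k)$ of each other where $|w-\bar w|=O(t)$. They therefore have the same tangent jets and the same outer tangent jets of each order $j\le k$. The second graph $S$ is semialgebraic, so $t^{-j}\operatorname{dist}(\gamma(t),S)$ has a limit in $[0,\infty]$ for every polynomial $\gamma$.

(b) The function $g$ is the support function of a compact convex set that is not a polytope. By Klee's theorem [13], some planar projection $Y$ of this set is not a polygon. Choose $G$ so that $f$ is the support function of $Y$. Then $v\in\partial_xf(x,p)$ means that $(x,p)\in N_Y(v,q)$ for some $q$.

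Take a convergent sequence of distinct extreme points $(v_i,q_i)$ of $Y$, with convergent unit normals $n_i$. After a rotation, $n_i\to(1,0)$. Then $v_i$ tends to the largest first coordinate $\bar v$ in $Y$, and $t_i=\bar v-v_i$ is positive with at most two exceptions. The points $(t_in_i,v_i)$ show that the 1-jet $(t,0,\bar v-t)$ is outer tangent.

An extension to order two would give, along a sequence $t\searrow0$, points with

$$(x,p)\in N_Y(v,q),\qquad x=t+O(t^2),\quad p=O(t^2),\quad v=\bar v-t+O(t^2).$$

We may assume $q\to\bar q$, so that $(\bar v,\bar q)\in Y$. Normality then gives

$$0\ge x(\bar v-v)+p(\bar q-q)=t^2+o(t^2),$$

which is impossible. □

## 5. Application to Parameterized Variational Conditions

We return to the assumptions (1.2) and (1.3), with $g$ p.l.q., and to the solution mapping (1.1). Write $a=(v,p)$, and fix $\bar z=(\bar a,\bar x)\in\operatorname{gph}\Gamma$, where $\bar a=(\bar v,\bar p)$. All jets below are based at $\bar z$. The principal case is $g=\delta_D$ for a polyhedral set $D$, in which the condition reads

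$$F(x,p)+N_{C(p)}(x)\ni v,\qquad C(p)=\{x\mid G(x,p)\in D\}.$$

**Theorem 5.1.** *Assume (1.2) and (1.3). If $F$ is $\mathcal C^k$ and $G$ is $\mathcal C^{2k}$, then $\Gamma$ is proto-differentiable to order $k$ at $\bar z$. A $k$-jet $(v,p,x)$, with $w=(x,p)$, is tangent to its graph if and only if there are polynomials $\hat w$ and $y$ of degree at most $2k$ such that*

$$[\hat w]_k=w,\qquad[F(w)+\nabla_xG(w)^*y]_k=v,\qquad y(t)\in\partial g\big([G(\hat w)]_{2k}(t)\big)\ \text{ for all small }t\ge0. \tag{5.1}$$

*Every tangent jet of lower order extends to a tangent $k$-jet. If $F$ and $G$ are analytic, every tangent jet is the truncation of an analytic arc with $x(t)\in\Gamma(v(t),p(t))$ for small $t\ge0$.*

**Proof.** The diffeomorphism $(x,p,v')\mapsto(v'+F(x,p),p,x)$ carries $\operatorname{gph}\partial_xf$ onto $\operatorname{gph}\Gamma$. Apply Theorem 1.1 and Proposition 2.1. □

For inequality constraints, where $D=\mathbb R^m_-$, the last condition in (5.1) is a lexicographic complementarity condition. For each $i$, one of the polynomials $y_i$ and $-[G_i(\hat w)]_{2k}$ must vanish. The other must either vanish or have a positive coefficient in its lowest-order term.

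When Theorem 5.1 extends a jet, the new coefficients of the parameters are chosen together with those of the solution. The freedom to prescribe the parameter coefficients turns out to characterize stability. Recall that $\Gamma$ has the *Aubin property* at $\bar z$ if there are $\ell\ge0$ and a neighborhood $X$ of $\bar x$ such that

$$\operatorname{dist}(x,\Gamma(a'))\le\ell|a'-a|\quad\text{for all }a,a'\text{ near }\bar a\text{ and }x\in\Gamma(a)\cap X.$$

**Theorem 5.2.** *Assume (1.2) and (1.3), and let $F$ and $G$ be analytic. Consider the proto-derivatives $\Gamma^{(k)}_\gamma$, determined by (5.1), for all $k\ge1$ and all tangent $(k-1)$-jets $\gamma$.*

*(a) A vector $\nu$ is a limiting normal to $\operatorname{gph}\Gamma$ at $\bar z$ if and only if $\langle\nu,\cdot\rangle$ attains a maximum on the graph of some $\Gamma^{(k)}_\gamma$.*

*(b) $\Gamma$ has the Aubin property at $\bar z$ if and only if every $\Gamma^{(k)}_\gamma$ has at least one value at every point.*

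*(c) $\Gamma$ has a single-valued Lipschitz localization around $\bar z$ if and only if every $\Gamma^{(k)}_\gamma$ has exactly one value at every point.*

*If $F$ and $G$ are polynomials of degree at most $\Delta$, only orders $k\le K$ are needed in (a)–(c), where $K$ depends only on $g$, $n$, $d$ and $\Delta$.*

**Proof.** Let $S$ be the intersection of $\operatorname{gph}\Gamma$ with a small closed ball around $\bar z$. By Proposition 3.1 and (3.2), $S$ is compact and subanalytic.

(a) Let $\nu$ be a limiting normal. Consider the triples $(z,\nu',\lambda)$ with $z\in S$, $|\nu'-\nu|<1$, $0<\lambda<1$ and

$$\lambda\langle\nu',z'-z\rangle\le|z'-z|^2\quad\text{for all }z'\in S. \tag{5.2}$$

They form a subanalytic set. Its closure contains $(\bar z,\nu,0)$, because $\nu$ is a limit of proximal normals. Select an analytic arc $(z(t),\nu(t),\lambda(t))$ in it starting at that point. Take $k$ larger than the order of vanishing of $\lambda$, put $\gamma=[z]_{k-1}$, and let $z_k$ be the coefficient of $t^k$ in $z(t)$.

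For any $\zeta\in\operatorname{gph}\Gamma^{(k)}_\gamma$, there are points $z'\in S$ with $z'-z(t)=t^k(\zeta-z_k)+o(t^k)$. Insert these in (5.2), divide by $t^k\lambda(t)$, and let $t\searrow0$. The result is $\langle\nu,\zeta-z_k\rangle\le0$. Since $z_k$ belongs to $\operatorname{gph}\Gamma^{(k)}_\gamma$, the maximum is attained there.

Conversely, suppose the maximum is attained at $\zeta_0$. Maximize $\langle\nu,\zeta\rangle-|\zeta-\zeta_0|^2$ over the points of $t^{-k}(S-\gamma(t))$ within distance 1 of $\zeta_0$. By set convergence, the maximizers $\zeta_t$ tend to $\zeta_0$. For small $t$, the vector $\nu-2(\zeta_t-\zeta_0)$ is then a proximal normal to $S$ at $\gamma(t)+t^k\zeta_t$. These points tend to $\bar z$, so $\nu$ is a limiting normal.

(b) Suppose the Aubin property holds, and write $\gamma=(a(t),x(t))$. By Theorem 5.1, the graph of $\Gamma^{(k)}_\gamma$ is nonempty, so $S$ has points within $O(t^k)$ of $\gamma(t)$. For any vector $\alpha$, the Aubin property supplies solutions in $\Gamma(a(t)+t^k\alpha)$ of the form $x(t)+t^k\xi_t$ with $\xi_t$ bounded. Any cluster point of $\xi_t$ belongs to $\Gamma^{(k)}_\gamma(\alpha)$.

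If the Aubin property fails, Mordukhovich's criterion [21, 9.40] gives a limiting normal $(a^*,0)$ with $a^*\ne0$. By (a), the domain of some $\Gamma^{(k)}_\gamma$ lies in a half-space.

(c) If $\Gamma$ has a single-valued Lipschitz localization, its Lipschitz inequality passes to the limits of the sets (2.1). Each $\Gamma^{(k)}_\gamma$ then has at most one value at each point, and by (b) it has exactly one.

Conversely, suppose all these mappings have single values. The Aubin property holds by (b), so only local uniqueness remains to be proved. If it failed, curve selection would give analytic arcs $(a(t),x(t))$ and $(a(t),x'(t))$ in $S$, starting at $\bar z$, with $x(t)\ne x'(t)$ for $t>0$. Let $k$ be the order of vanishing of $x-x'$. The two arcs have the same $(k-1)$-jet $\gamma$, and their $k$th coefficients give two values of $\Gamma^{(k)}_\gamma$ at one point. This is a contradiction.

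Finally, let the data be polynomials of degree at most $\Delta$. We applied curve selection to two sets. Each belongs to a single semialgebraic family, indexed by the coefficients, $\bar z$, $\nu$ and the radius of the ball. By semialgebraic choice [4], one can select a point of the set within distance $\tau$ of the required limit, semialgebraically in $\tau$ and the index.

For a fixed index and small $\tau$, each coordinate of the selection satisfies a nonzero polynomial equation in itself and $\tau$. So does each component of $x-x'$. The degrees of these equations have a bound $N$ independent of the index. Hence the Puiseux series have denominators at most $N$, and the nonzero ones have leading exponents at most $N$. The substitution $\tau=t^{N!}$ gives analytic arcs along which $\lambda$ and $x-x'$ vanish to order at most $N\cdot N!$. We may take $K=N\cdot N!+1$. □

The curve selection arguments in this proof apply to subanalytic graphs in general. Theorem 5.1 adds two facts that are special to variational conditions. First, the proto-derivatives are given explicitly by Taylor coefficients of the data at the single point $\bar w$. Second, their graphs are never empty. Without the second fact, (b) and (c) would be false, as the Lipschitz function $x=|a|^{3/2}$ shows near the origin. For $F=0$, part (a) determines the limiting coderivative of $\partial_xf$ exactly.

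No one order can serve for all degrees, in agreement with [12]. The following variant of an example of Robinson [19] shows this directly.

**Example 5.3.** Let $F(x,p)=x$ and $f(x,p)=|p_1^jx-p_2|$, with $x\in\mathbb R$, $j\ge1$ and $\bar z=0$. The mapping $\Gamma$ is single-valued and satisfies $|\Gamma(v,p)-v|\le|p_1|^j$. Its proto-derivatives of order less than $j$ are therefore those of the linear mapping $(v,p)\mapsto v$. But for $|\xi|\le1$,

$$\Gamma\big(0,(t,\xi t^{2j})\big)=\xi t^j.$$

Thus a proto-derivative of order $j$ is multivalued, and $\Gamma$ is not Lipschitz near the origin.
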